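# Efficient Estimation of Sorting and Other Moments in Gaussian Two-Way Fixed Effect Regression on Sparse Supercritical Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact local minimax risk for the variance components of a two-way fixed effect regression, and for all other joint central moments of the effects on the largest connected component. The errors are Gaussian and homoscedastic. The network is an irreducible, supercritical bipartite block model with bounded expected degrees. In every such model, bias-corrected OLS is root-$n$ consistent and asymptotically normal. Arbitrarily close to the model, we construct a fixed one-parameter family of models with more blocks, on which no estimator lowers the asymptotic worst-case mean square error by more than a prescribed small margin. Bias-corrected OLS is therefore locally minimax when the number of blocks is unrestricted.

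## 1. Introduction

Consider the two-way fixed effect regression
$$
y_{ij}=\mu_i+\phi_j+u_{ij},\qquad i\in\{1,\dots,n\},\quad j\in\{1,\dots,p\},
$$
observed on the links of a sparse bipartite network. As in Abowd, Kramarz and Margolis (1999), we call $i$ a worker, $j$ a firm and $y_{ij}$ a wage. The objects of interest are the moments of $(\mu_i,\phi_j)$ across matches. The two variances and the covariance, which measures sorting, make up the usual decomposition of wage inequality. How precisely can these moments be estimated when degrees stay bounded, and by which estimator?

Plug-in OLS estimates are biased in sparse networks (Jochmans and Weidner, 2019), and there are two families of remedies (see Bonhomme, Manresa and Lamadon, 2026). The first conditions on the network and subtracts an estimate of the bias. This is the approach of Andrews, Gill, Schank and Upward (2008) and of Kline, Saggio and Sølvsten (2020), extended to other moments by Bonhomme and Dano (2023) and Kline (2025). The second pools information across nodes, through correlated random effects (Bonhomme et al., 2023) or shrinkage (Cheng, Ho and Schorfheide, 2025).

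He and Robin (2026) belong to the second family. They draw the network from a stochastic block model and study ridge regression. In their sparsest simulation, the homoscedastic correction breaks down while ridge remains stable. This suggests that conditioning on the network wastes information. The Lehmann–Scheffé theorem does not settle the matter, because it only compares estimators that are unbiased for every network and every vector of effects. Ridge and random effects estimators do not have that property. Moreover, a block model is a real restriction: given its block, the effect of a node is independent of the network around it.

We show that this restriction brings no gain in local worst-case risk unless the number of blocks is also restricted. Assume Gaussian homoscedastic errors and an irreducible block model that has a giant component. We first prove that $n$ times the mean square error of bias-corrected OLS converges to a finite constant $V$. Our main result is that $V$ is the local minimax risk among all estimators. The lower bound is approached on ordinary parametric block models that do not depend on $n$. It holds even for a statistician who is told the original block of every node.

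To our knowledge, this is the first efficiency bound for these moments on a network with bounded expected degrees. Kline, Saggio and Sølvsten (2020) derive limit distributions under eigenvalue conditions, which they check in a block model with growing degrees. Efficiency results for latent-type network models also use growing degrees: faster than $\ln n$ in Bickel, Choi, Chang and Zhang (2013), and faster than $n^{1/5}$ in the recent preprint arXiv:2612.27832.

The closest ideas come from mixture models with independent units. There, an unrestricted mixing distribution makes conditional procedures efficient (Lindsay, 1983; van der Vaart, 1998, Chapter 25; Zhang, 2005), because the mixture scores span all centered functions of a unit's sufficient statistic. That argument is not enough here. The likelihood does not factor, and the OLS error of a node depends on the shape of the network at every distance. We therefore use small hidden blocks that link preferentially to one another. Their members form small trees, and varying these trees yields enough scores to reproduce the estimation error.

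Section 2 defines the estimator and Section 3 the network model. Section 4 bounds the inverse Laplacian. Section 5 states the efficiency results, and Section 6 revisits the simulations of He and Robin. All proofs are collected in the Appendix.

## 2. The two-way fixed effect model

Let $W$ and $F$ be the matrices of worker and firm dummies, with one row per link $e=(i,j)$. After a change of sign,
$$
Y=X\beta+U,\qquad X=(W,-F),\qquad \beta=(\mu^\top,-\phi^\top)^\top .
$$
Given the network and the effects, the errors are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$ unknown.

### 2.1 OLS and the graph Laplacian

The matrix $L=X^\top X=D-A$ is the Laplacian of the network, where $D=\operatorname{diag}(d_v)$ contains the degrees and $A$ is the adjacency matrix. Let $\mathcal C$ be the largest component, $N$ its number of links, and $r=N-|\mathcal C|+1$. Let $G$ be the Moore–Penrose inverse of the Laplacian of $\mathcal C$, extended by zeros.

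OLS on $\mathcal C$ gives $\widehat\beta=GX^\top Y$. The residual sum of squares on $\mathcal C$, divided by $r$, gives $\widehat\sigma^2$. Ratios with a zero denominator are set to zero.

### 2.2 The bias-corrected estimator

For a link $e=(i,j)$ of $\mathcal C$, define the linear map $J_e$ by
$$
J_e\beta=(\mu_i-\bar\mu,\ \phi_j-\bar\phi)^\top,
$$
where bars denote averages over the links of $\mathcal C$. Fix a polynomial $P$ in two variables. The target is
$$
\tau=\frac1N\sum_{e\in\mathcal C}P(J_e\beta).
$$
The three monomials of degree two give the worker variance, the firm variance and the covariance.

Put $\Sigma_{ee'}=J_eGJ_{e'}^\top$ and $\Delta_eP=\operatorname{tr}(\Sigma_{ee}\nabla^2P)$. Conditionally, $J_e\widehat\beta\sim\mathcal N(J_e\beta,\sigma^2\Sigma_{ee})$. The classical correction for Gaussian noise (see Stefanski, 1989) gives
$$
\widehat\tau=\frac1N\sum_{e\in\mathcal C}\sum_{l\ge0}\frac{(-\widehat\sigma^2/2)^l}{l!}\,(\Delta_e^lP)(J_e\widehat\beta).\tag{1}
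$$
The inner sum is finite. For a quadratic form $P$, this is the estimator of Andrews et al. (2008).

### 2.3 In-sample variance

Let $b=\frac12\sum_{e\in\mathcal C}\Delta_eP(J_e\beta)$ and
$$
V_n=\frac n{N^2}\Bigg[\sum_{l\ge1}\frac{\sigma^{2l}}{l!}\sum_{e,e'\in\mathcal C}\big\langle\nabla^lP(J_e\beta),\ \Sigma_{ee'}^{\otimes l}\,\nabla^lP(J_{e'}\beta)\big\rangle+\frac{2\sigma^4b^2}{r}\Bigg].\tag{2}
$$
The term for each $l$ is nonnegative. When $P$ is a quadratic form and $r\ge1$, the plug-in bias is $\sigma^2b/N$, and $V_n/n$ is exactly the variance of $\widehat\tau$ given the network and the effects.

## 3. A stochastic block model

**Node types.** There are $n$ workers and $p=\lfloor\gamma n\rfloor$ firms, with $\gamma>0$. Each side has finitely many blocks. Independently across nodes, node $v$ draws a block $k_v$ on its side, with probabilities $\pi(k)>0$. It then draws $\beta_v$ from a law $\nu_{k_v}$ that has finite moments of all orders.

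**Network.** Given these draws, links are independent, with probabilities $\min\{1,c(k_i,k_j)/n\}$. A *block model* is a list $\mathfrak m=(\pi,c,\nu,\sigma)$. Up to the normalization of the link probabilities, this includes the model of He and Robin (2026) with Gaussian effects and errors and finitely many values of the degree correction.

A node of block $k$ has in the limit $m(k,\ell)$ expected neighbors in block $\ell$. For a worker block $k$ and a firm block $\ell$,
$$
m(k,\ell)=\gamma\pi(\ell)c(k,\ell),\qquad m(\ell,k)=\pi(k)c(k,\ell).
$$

**Assumption S.** The matrix $m$ is irreducible and its spectral radius exceeds one.

For an irreducible model, this is exactly the condition for a giant component to exist (Bollobás, Janson and Riordan, 2007).

**Nearby models.** We perturb $\mathfrak m$ by adding small blocks. After drawing its block and effect from $\mathfrak m$, each node independently draws a label $z_v$ from a finite set containing $0$. The label probabilities may depend on the node's block and effect. The neighborhood $\mathcal N_\delta$ consists of the models obtained as follows.

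1. On each side, $\Pr(z_v\neq0)\le\delta$.
2. The effect $\beta_v$ is shifted by $s_{z_v}\in[-1,1]$, where $s_0=0$.
3. The affinity $c$ between two nodes with nonzero labels may be raised, by an amount that depends on their blocks and labels. Given its block and label, each node gains at most one link in expectation.
4. The error standard deviation changes by at most $\delta$.

Each member of $\mathcal N_\delta$ is a block model, whose blocks are the pairs $(k,z)$. The number of labels is not restricted.

## 4. Asymptotic theory for the network

We write $Z_n=O_*(a_n)$ if every moment of $|Z_n|/a_n$ stays bounded. An event is *rare* if its probability is $O(n^{-q})$ for every $q$. For a vector, $|x|_q=(n^{-1}\sum|x_v|^q)^{1/q}$. For a matrix, $|\cdot|_q$ is the same norm applied to its singular values.

**Theorem 4.1.** *Let $\mathfrak m$ satisfy Assumption S. Along any sequence of models $\mathfrak m_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$:*

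1. *there is $c_0>0$ such that $N\ge r\ge c_0n$ outside a rare event;*
2. *$\operatorname{tr}G^q=O_*(n)$ for every $q\ge1$;*
3. *there is a random variable $\Xi=O_*(1)$ such that $x^\top Gx\le n\,\Xi\,|x|_3^2$ for all vectors $x$.*

**Remark 1.** The operator norm of $G$ diverges because the giant component contains long dangling paths. Such bottlenecks motivate the regularization in He and Robin (2026). The theorem shows that they are too few to make averages over nodes diverge. Related expansion properties of the Erdős–Rényi giant component are due to Fountoulakis and Reed (2008) and Benjamini, Kozma and Wormald (2014).

## 5. Efficiency of the bias correction

### 5.1 Asymptotic risk

**Theorem 5.1.** *Let $\mathfrak m$ satisfy Assumption S and let $P$ be a polynomial. There is a finite constant $V=V(\mathfrak m,P)$ such that, under $\mathfrak m$,*
$$
V_n\to V\ \text{ in }L^1,\qquad \sqrt n(\widehat\tau-\tau)\Rightarrow\mathcal N(0,V).
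$$
*Moreover,*
$$
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{\mathfrak m'\in\mathcal N_\delta}\big|\,n\,\mathbb E_{\mathfrak m'}(\widehat\tau-\tau)^2-V\big|=0 .
$$
*If $P$ is a nonzero quadratic form, then $V>0$.*

### 5.2 The efficiency bound

Let $\mathcal D$ consist of the whole network, all wages, and the original block and unshifted effect of every node. This is more than the econometrician observes. Infima below run over all functions $T$ of $\mathcal D$.

A *regular family* is a family $(\mathfrak m_t)_{|t|<t_0}$ of block models that does not depend on $n$. Its blocks, affinities and effect laws are fixed. Its block probabilities and its $\sigma$ are smooth positive functions of $t$.

**Theorem 5.2.** *Let $\mathfrak m$ satisfy Assumption S and let $P$ be a polynomial. For all $\delta,\epsilon>0$, there are a regular family in $\mathcal N_\delta$ and a constant $K$ such that*
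$$
\liminf_{n\to\infty}\ \inf_T\ \sup_{|t|\le K/\sqrt n}\ n\,\mathbb E_{\mathfrak m_t}(T-\tau)^2\ \ge\ V-\epsilon .
$$
*Consequently,*
$$
\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{\mathfrak m'\in\mathcal N_\delta}\ n\,\mathbb E_{\mathfrak m'}(T-\tau)^2=V,
$$
*and the bias-corrected estimator (1) attains this value.*

**Remark 2.** The bound covers ridge with any data-driven penalties, correlated random effects, and maximum likelihood in the correct family. It applies even when $\mathfrak m$ has one block per side, so that there is no sorting.

**Remark 3.** The number of blocks in the family depends on $\epsilon$. The theorem does not exclude gains from a known limit on the number of blocks, gains at a single model, or gains at a given sample size.

### 5.3 Tree statistics

Let $\xi=X^\top U$. Colons denote Wick products given the network and the effects, computed with the error variance of the model in force. For example, ${:}\xi_v\xi_w{:}=\xi_v\xi_w-\sigma^2L_{vw}$.

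Take a finite tree whose vertices are marked with blocks, and vertices $a_1,\dots,a_l$ of this tree, with $l\ge1$ and repetitions allowed. Form
$$
\sum_\iota{:}\,\xi_{\iota(a_1)}\cdots\xi_{\iota(a_l)}\,{:}\,,\tag{3}
$$
where $\iota$ runs over the block-preserving homomorphisms of the tree into the network. A *tree statistic* is
$$
\Phi=\Phi_1+b_0\sum_e(u_e^2-\sigma^2),
$$
where $\Phi_1$ is a finite linear combination of sums (3), $b_0$ is a constant, and $e$ runs over all links. The blocks may first be split according to finitely many intervals of the unshifted effect. This does not change the law of the data.

The first lemma says that the estimation error is nearly a tree statistic.

**Lemma 5.3.** *Under Assumption S, for every $\epsilon>0$ there is a tree statistic $\Phi$ such that*
$$
\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{\mathfrak m'\in\mathcal N_\delta}\mathbb E_{\mathfrak m'}\big[\sqrt n(\widehat\tau-\tau)-\Phi/\sqrt n\big]^2\le\epsilon^2 .
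$$

The second says that any tree statistic can be made nearly unpredictable.

**Lemma 5.4.** *For every tree statistic $\Phi$ and all $\delta,\epsilon>0$, there are a regular family in $\mathcal N_\delta$, a constant $K$, and priors on $|t|\le K/\sqrt n$ under which*
$$
\limsup_{n\to\infty}\ n^{-1}\,\mathbb E\big[\mathbb E(\Phi\mid\mathcal D)^2\big]\le\epsilon^2 .
$$

Together, the lemmas show that $\widehat\tau$ is nearly the posterior mean of $\tau$ in a parametric random effects model.

## 6. An application to earlier simulations

For a variance component, (2) shows that on any network the conditional standard deviation of $\widehat\tau$ is at least $\sqrt{2/r}$ times the absolute plug-in bias.

The two networks simulated by He and Robin (2026, Tables 1 and 2) have $r=34$ and $r=1259$. OLS overstates the firm share of the wage variance by $2.72$ and $0.43$. Using these errors as proxies for the bias gives standard deviations of at least about $0.66$ and $0.02$. The reported errors after correction are $-0.35$ and $-0.03$. The failure in the first network is thus of the size expected from estimating $\sigma^2$ with 34 degrees of freedom.

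This calculation uses only (2). Their Pareto degree corrections lie outside our asymptotic framework.

## 7. Conclusion

With Gaussian homoscedastic errors and an irreducible supercritical block model, bias-corrected OLS is locally minimax for every joint central moment of the effects on the largest component. Modelling link formation does not lower this risk when the number of blocks is unrestricted. We have not determined the corresponding bounds for non-Gaussian errors or unrestricted heteroscedasticity.

## Appendix: Proofs

### A.1 Preliminaries

In Sections A.1 to A.4 we work along an arbitrary sequence $\mathfrak m_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$. No limit or asymptotic bound depends on the sequence, which gives the uniform statements. Since $\|G\|\le(n+p)^2$, the statistics considered there have polynomially bounded moments, and rare events can be discarded.

**(F1) Moments.** Given its block and label, the degree of a node is binomial with bounded mean. It therefore has bounded exponential moments of every order. A specified tree with $j$ links is present with probability at most $(C/n)^j$, as one sees by integrating out leaves. Hence the size of a ball of fixed radius is $O_*(1)$.

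**(F2) Concentration.** Generate each link from a uniform variable, and attach this variable and the error to the worker. The data are then a function of independent node variables. Let $\Phi^{-v}$ be a statistic $\Phi$ recomputed without node $v$. The Efron–Stein inequality gives
$$
\mathbb V\,\Phi\le\sum_v\mathbb E(\Phi-\Phi^{-v})^2 .
$$
If these differences are uniformly $O_*(1)$, Burkholder's inequality gives $\Phi-\mathbb E\Phi=O_*(\sqrt n)$.

**(F3) Local limit.** Under $\mathfrak m$, a ball of fixed radius converges in law to the corresponding ball of the Poisson branching tree with mean matrix $m$. The limit under $\mathfrak m_n$ is the same. Indeed, with common uniforms, a ball changes only if it contains a nonzero label. By (F1) and Cauchy–Schwarz, the expected fraction of such balls is $O(\sqrt{\delta_n})$.

With (F2), it follows that node averages of a function of such a ball converge in every $L^q$ to a constant, provided the function grows at most polynomially in the size of the ball and in the effects.

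We also use standard facts on Wick products (Janson, 1997). Gaussian polynomials of bounded degree have equivalent $L^q$ norms. The $L^2$ norm of a Wick product of such polynomials is at most a constant times the product of their norms.

### A.2 Proof of Theorem 4.1

**Stability of the giant component.** We use Theorems 3.1 and 3.9 of Bollobás, Janson and Riordan (2007). Under Assumption S they give the following.

- $|\mathcal C|/n\to\bar\chi>0$ in probability, where $\bar\chi/(1+\gamma)$ is the survival probability of the limiting tree with a random root.
- For every $\epsilon>0$ there is $\alpha>0$ such that, with probability tending to one, every graph obtained by adding or deleting at most $3\alpha n$ links has a largest component of size within $\epsilon n$ of $\bar\chi n$.

Consider the edit distance from the unperturbed network to the set of graphs with the second property. It is zero with probability tending to one, and removing the links of $v$ changes it by at most $d_v$. By (F2), it is below $\alpha n$ outside a rare event. So is the number of links added by $\mathfrak m_n$, which has mean $o(n)$. Thus, outside a rare event:

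$(\ast)$ *after any change of at most $\alpha n$ links, the largest component has size within $\epsilon n$ of $\bar\chi n$.*

Take $\epsilon<\bar\chi/4$. After at most $\alpha n-1$ changes, every other component has at most $2\epsilon n$ nodes, since one more link could join it to the largest.

Suppose $r\le\alpha n/2$. Delete $r$ links to turn $\mathcal C$ into a tree, and then delete the links at a centroid of this tree. Outside a rare event, all degrees are below $\ln^2n$. The resulting pieces have at most $|\mathcal C|/2$ nodes, which contradicts $(\ast)$. This proves part 1.

For later use, let $\chi_v$ indicate that $v\in\mathcal C$, and let $\chi^R_v$ indicate that the component of $v$ has more than $R$ nodes. Outside a rare event $\chi\le\chi^R$. By (F3) and $(\ast)$,
$$
\lim_{R\to\infty}\limsup_n\mathbb E|\chi-\chi^R|_q^q=0\quad\text{for all }q.\tag{4}
$$

**Counting bottlenecks.** Delete each link independently with probability $\eta$. We claim that there are $\eta_0,\epsilon_0,c_1>0$ such that, for $\eta\le\eta_0$ and $j\le\epsilon_0n$, the thinned component of a given node has exactly $j$ nodes with probability at most $Ce^{-c_1j}$.

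Let $\psi>0$ be the Perron vector of $m$. Except with exponentially small probability, all block sizes are within a small fixed proportion of their means. Explore the component one node at a time, as long as at most $\epsilon_0n$ nodes have been found. For small $\eta_0$ and $\epsilon_0$, the $\psi$-weight discovered from a node of block $k$ dominates a nonnegative variable with bounded second moment and mean at least $(1+c_2)\psi(k)$, where $c_2>0$. Hence, for a small $h>0$, the conditional expectation of
$$
\exp\{-h(\text{discovered weight}-\psi(k))\}
$$
is at most $e^{-c_1}$. If the exploration ends after $j$ steps, the total discovered weight is less than the total explored weight. Markov's inequality proves the claim.

Call a connected set $S\subset\mathcal C$ *thin* if $|S|\le|\mathcal C|/2$ and its link boundary satisfies $|\partial S|\le\kappa|S|$. We count thin sets by a standard percolation comparison (see Pete, 2008). A thin set of size $j$ is a component of the thinned network with probability at least $(1-\eta)^j\eta^{\kappa j}$. Choose $\eta$ small, and then $\kappa$ small. The expected number of thin sets of size $j\le\epsilon_0n$ is then at most $Cne^{-c_1j/2}$.

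Now apply $(\ast)$ with $2\epsilon<\epsilon_0$, and decrease $\kappa$ so that $\kappa(n+p)\le\alpha n-1$. Deleting the boundary of a thin set makes it a component other than the largest. So, outside a rare event, no thin set has more than $\epsilon_0n$ nodes.

**A weighted Poincaré inequality.** For a link $e$ of $\mathcal C$, let $w_e$ be the largest of $1/\kappa$ and the sizes of the thin sets whose boundary contains $e$. For $e=(u,v)$, let $\widetilde w_e=(d_u+d_v)w_e$. The preceding count and (F1) give $|\widetilde w|_q=O_*(1)$ for all $q$.

Every $S\subset\mathcal C$ with $|S|\le|\mathcal C|/2$ satisfies $|S|\le\sum_{e\in\partial S}w_e$. This holds for connected sets by construction, and in general by summing over components.

Let $f$ be a function on $\mathcal C$, let $g=(f-\operatorname{med}f)_\pm$, and let $1<a\le2$. Integrating over the level sets of $g^a$ gives
$$
\sum_vg_v^a\le\sum_{e=(u,v)}w_e|g_u^a-g_v^a|\le a\sum_{e=(u,v)}w_e\,|(Xf)_e|\max(g_u,g_v)^{a-1}.
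$$
Hölder's inequality then yields, in unnormalized norms,
$$
\|f-\operatorname{med}f\|_a\le4\,\|\widetilde w\cdot Xf\|_a.\tag{5}
$$

Take $a=2$, and restrict to centered $f$ such that $Xf$ vanishes on the $j-1$ links of largest weight. By the Courant–Fischer theorem, the $j$th largest eigenvalue of $G$ is at most 16 times the $j$th largest $\widetilde w_e^2$. This proves part 2.

Take $a=3/2$. For $x$ centered and supported on $\mathcal C$,
$$
x^\top f\le4\|x\|_3\|\widetilde w\|_6\|Xf\|_2 .
$$
Since $x^\top Gx=\sup_f(x^\top f)^2/\|Xf\|_2^2$, and centering at most doubles $\|x\|_3$, part 3 holds with $\Xi=64|\widetilde w|_6^2$. ∎

### A.3 Proof of Lemma 5.3

**Two inequalities.** Let the vector $f$ and the matrices $Q_1,\dots,Q_l$ depend only on the network and the effects. For $l\ge2$ and $q=2l+2$, the conditional variance satisfies
$$
\frac1n\mathbb V\Big(\sum_ef_e\,{:}\prod_{i=1}^l(Q_iU)_e{:}\Big)\le l!\,\sigma^{2l}\,|f|_q^2\prod_{i=1}^l|Q_i|_q^2.\tag{6}
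$$
To see this, put $K_i=Q_iQ_i^\top$. The variance is at most $l!\,\sigma^{2l}\sum_{e,e'}f_ef_{e'}\prod_iK_{i,ee'}$. Use $|K_{i,ee'}|^2\le K_{i,ee}K_{i,e'e'}$ for $i\ge3$. By symmetry in $(e,e')$ and Cauchy–Schwarz, the double sum is at most
$$
\sum_ef_e^2\,(K_1^2)_{ee}^{1/2}(K_2^2)_{ee}^{1/2}\prod_{i\ge3}K_{i,ee}.
$$
Apply Hölder's inequality with $l+1$ equal exponents, and bound the norm of a diagonal by the norm of the matrix. This gives (6).

Next, for $j\ge1$,
$$
x^\top L^jx\le\Big(\sum_v2d_vx_v^4\Big)^{1/2}\Big(\sum_v(2d_v)^{2j-1}\Big)^{1/2}.\tag{7}
$$
Indeed, the entries of $L$ are bounded in absolute value by those of $D+A$. Run the Markov chain $(2D)^{-1}(D+A)$ on non-isolated nodes from its invariant measure $(2d_v)$. The left side of (7) is at most the integral of $|x_{v_0}x_{v_j}|\prod_{0<i<j}2d_{v_i}$, and Hölder's inequality gives the bound.

By (F1), $\mathbb E(2d_v)^{2j}\le C_h(2j)!\,h^{-2j}$ for every $h>0$. Summing (7) over $j$ with weights $3^j/j!$ therefore gives
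$$
\mathbb E\,x^\top e^{3L}x\le Cn\quad\text{if }|x|_8=O_*(1).\tag{8}
$$

**Expansion of the error.** Let $\widehat\tau(v)$ be (1) with $v$ in place of $\widehat\sigma^2$. Taylor's formula gives
$$
N(\widehat\tau(\sigma^2)-\tau)=\sum_{l\ge1}H_l,\qquad H_l=\frac1{l!}\sum_{e\in\mathcal C}\big\langle\nabla^lP(J_e\beta),\ {:}(J_eG\xi)^{\otimes l}{:}\big\rangle .
$$
Here $H_1=x^\top G\xi$, where $x=\sum_eJ_e^\top\nabla P(J_e\beta)$. This vector is centered, is supported on $\mathcal C$, and has $|x|_q=O_*(1)$ for all $q$.

Write $J_e=J_e^0-\bar J$, where $J_e^0\beta=(\mu_i,\phi_j)^\top$. The matrices that select the worker or firm end of each link have singular values $\sqrt{d_v}$, so their norms $|\cdot|_q$ are $O_*(1)$. Also $|GX^\top|_q=O_*(1)$ by Theorem 4.1. By (6) and part 3 of that theorem, every sum like $H_l$, with $J_e^0$ in place of $J_e$ in the Wick product and with coefficients of norm $O_*(1)$, is $O_*(\sqrt n)$.

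Part 3 also gives $\bar JG\xi=O_*(n^{-1/2})$. Expanding the Wick product, we see that for $l\ge2$ the replacement of $J_eG\xi$ by $J_e^0G\xi$ changes $H_l$ by $O_*(1)$.

The polynomial $v\mapsto N\widehat\tau(v)$ has coefficients of order $O_*(n)$. The same expansion, applied to $\Delta_eP$, shows that its derivative at $\sigma^2$ is $-b+O_*(\sqrt n)$. Let $\Pi$ be the residual projection of OLS on $\mathcal C$, so that $\widehat\sigma^2-\sigma^2={:}U^\top\Pi U{:}/r=O_*(n^{-1/2})$. Then
$$
N(\widehat\tau-\tau)=\sum_{l\ge1}H_l-\frac br\,{:}U^\top\Pi U{:}+O_*(1).\tag{9}
$$

We use $J_e^0G\xi$ for $l\ge2$ and make three further replacements, in order. Each has an $L^2$ cost that is asymptotically an arbitrarily small multiple of $\sqrt n$.

**From OLS to ridge.** Replace $G$ by $G_\lambda=(L+\lambda I)^{-1}$, and $\Pi$ by $I-XG_\lambda X^\top$. On $\mathcal C$, the singular values of $(G-G_\lambda)X^\top$ are at most $\lambda s^{-3/2}$, where $s$ runs over the positive eigenvalues of the Laplacian. By (6) and Theorem 4.1, the cost for $l\ge2$ is $O(\lambda\sqrt n)$.

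For $H_1$, the conditional variance of the change is $\sigma^2x_\lambda^\top Gx_\lambda$, where $x_\lambda=\lambda G_\lambda x$. The spectral theorem gives $|x_\lambda|_2^2\le\lambda x^\top Gx/n$. The matrix $\lambda G_\lambda$ is doubly stochastic, so $|x_\lambda|_6\le|x|_6$. Hence
$$
n^{-1}x_\lambda^\top Gx_\lambda\le\Xi\,|x_\lambda|_3^2\le\Xi\,|x_\lambda|_2|x_\lambda|_6=O_*(\sqrt\lambda).
$$

For the last term of (9), let $N_R$ count the links outside $\mathcal C$ whose component is not a tree with at most $R$ nodes. The positive Laplacian eigenvalues of such a tree are at least $R^{-2}$. Therefore
$$
|\Pi-I+XG_\lambda X^\top|_2^2\le\lambda^2|G|_2^2+C\lambda^2R^4+N_R/n .
$$
By (4) and (F3), this is small if we take $R$ large and then $\lambda$ small.

**From ridge to a polynomial.** Polynomials times $e^{-s}$ are dense in $C_0[0,\infty)$. Choose a polynomial $h$ with
$$
|h(s)-(s+\lambda)^{-1}|\le\epsilon'e^s\quad\text{for all }s\ge0,
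$$
and replace $G_\lambda$ by $h(L)$. Since $L\preceq2D$, (F1) gives $|e^{2L}|_q=O_*(1)$. By (6) and (8), the cost is $O(\epsilon'\sqrt n)$.

**The coefficients.** By (4) and (F3), the quantities $N/n$, $r/n$, $\bar\mu$, $\bar\phi$ and the link average of $\nabla P(J_e\beta)$ converge to constants in every $L^q$.

The same is true of $b/n$. Dropping $\bar J$ from $\Sigma_{ee}$ changes it by $O_*(n^{-1/2})$. On $\mathcal C$,
$$
|G-G_\lambda|_q\le\lambda|G^2|_q+\lambda^{-1}n^{-1/q}.
$$
The two preceding replacements and (4) thus bring $b/n$ arbitrarily close to averages covered by (F3). We replace all these scalars by their limits.

Split the blocks so finely that $\beta_v$ is close in $L^q$ to a function of the block. It remains to replace $\chi$, or by (4) the local function $\chi^R$.

Consider the algebra spanned by the counts of block-preserving homomorphisms of finite rooted trees. We claim that, on the limiting tree, it approximates every bounded function of the blocks and links up to depth $R$, in every $L^q$ with $q<\infty$. This is clear for $R=0$.

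For the induction step, condition on the block of the root. The ball is determined by the numbers of children with each possible subtree of depth $R-1$. These numbers are independent Poisson variables. Polynomials in finitely many of them are dense in $L^q$, because they have exponential moments. Each number is a sum of indicators over the children, and by induction each indicator is approximated in any $L^{q'}$ by an element of the algebra. The algebra is closed under summation over children and under products. Hölder's inequality proves the claim.

Replace $\chi$ by such an approximation. With $h$ fixed, (6), (7) and (F3) show that these changes of coefficients cost arbitrarily little. The entries of $h(D-A)$ are linear combinations of homomorphism counts of trees with two marked vertices. So the resulting expression, divided by $\lim N/n$, is a tree statistic. ∎

### A.4 Proof of Theorem 5.1

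Let $\Phi$ be a tree statistic. Given the network and the effects, it is a sum over nodes of centered Gaussian polynomials, each using the errors in a ball of fixed radius. Its conditional variance, divided by $n$, converges to a constant $V_\Phi$ by (F3). Each higher conditional cumulant involves only tuples of nodes at bounded distance, and is $O_*(n)$. Hence $\Phi/\sqrt n\Rightarrow\mathcal N(0,V_\Phi)$.

The terms $H_l$ and ${:}U^\top\Pi U{:}$ in (9) are conditionally orthogonal. The conditional variance of the leading terms of (9), multiplied by $n/N^2$, is therefore $V_n$. By Lemma 5.3, $\sqrt{V_n}$ is asymptotically within $\epsilon$ of $\sqrt{V_\Phi}$ in $L^2$. So $V_\Phi$ has a limit $V$ as $\epsilon\to0$, and the three convergence statements follow.

Finally, let $P$ be a nonzero quadratic form, and write $N\tau=\beta^\top B\beta$ with $B$ symmetric. Up to a matrix of rank at most two and operator norm $O_*(1)$, $B$ is the sum over the links of $\mathcal C$ of a fixed nonzero $2\times2$ block. Thus $|B|_2$ is bounded below with probability tending to one, and $|B|_4=O_*(1)$. Hölder's inequality gives
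$$
|B|_2^3\,|B|_4^{-2}\le|B|_1\le|L|_2\,|G^{1/2}BG^{1/2}|_2 .
$$
The term $l=2$ of $V_n$ equals $2\sigma^4(n/N)^2|G^{1/2}BG^{1/2}|_2^2$. It cannot tend to zero, so $V>0$. ∎

### A.5 Proof of Lemma 5.4

We use the split blocks on which $\Phi$ is defined. Let $\bar d=\max_k\sum_\ell m(k,\ell)$.

**Designs.** A *design* is a finite set of nonzero labels, with a symmetric relation $a\sim a'$ between worker labels and firm labels. Each label $a$ has a block $k_a$, a shift $s_a\in[-1,1]$ and a weight $\theta_a>0$. On each connected class of the relation we require $\sum\theta_a\le\theta_*$, where $\theta_*\le1/(2\bar d)$ is a constant chosen below. Put
$$
m_a=\sum_{a'\sim a}m(k_a,k_{a'})\theta_{a'}\le\tfrac12,\qquad \zeta_a=\theta_ae^{-m_a}.
$$

For small $\eta>0$, define the model $\mathfrak m^\eta$ as follows. A node of block $k_a$ receives label $a$ with probability $\eta\theta_a$. The affinity between nodes with related labels is multiplied by $1/\eta$. This model lies in $\mathcal N_{\delta/2}$ when $\eta$ is small.

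A *cluster* is a component of the graph formed by the nodes with nonzero labels and the links between related labels. On the limiting tree, a node with label $a$ has on average $m_a\le1/2$ children in its cluster. Cluster sizes therefore have exponential tails.

A *pattern* $\Gamma$ is a finite tree with nonzero labels, in which adjacent labels are related. Patterns are taken up to isomorphism. Let $n_a(\Gamma)$ be the number of its vertices with label $a$, and let $\zeta^\Gamma=\prod_a\zeta_a^{n_a(\Gamma)}$.

An *occurrence* $\omega$ of $\Gamma$ is a subtree of the network, together with proposed labels that agree with the blocks and make it isomorphic to $\Gamma$. It is *free* if its nodes all have actual label $0$, and if giving them the proposed labels would make exactly this tree a cluster. Let $s_\omega$ be the vector of proposed shifts, and put
$$
\Lambda_\omega=\exp\Big(\frac{s_\omega^\top\xi}{\sigma^2}-\frac{\|Xs_\omega\|^2}{2\sigma^2}\Big),\qquad Z_\Gamma=\sum_\omega\Lambda_\omega,\qquad Z^{\rm free}_\Gamma=\sum_{\omega\text{ free}}\Lambda_\omega .
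$$

**A variance bound.** Suppose $\Psi$ is a sum over nodes of a function of a ball of fixed radius. Then $\Psi-\Psi^{-v}$ is also a function of such a ball. It can be evaluated at the root $o$ of the limiting tree of $\mathfrak m^\eta$. With worker and firm roots, define
$$
\|\Psi\|_\eta^2=\mathbb E_w(\Psi-\Psi^{-o})^2+\gamma\,\mathbb E_f(\Psi-\Psi^{-o})^2 ,
$$
where $\eta=0$ refers to $\mathfrak m$. This seminorm depends only on the values of $\Psi$ on forests.

There is a constant $C_0$, depending only on $\bar d$, $\gamma$ and $\sigma$, with the following property. If $y_a\ge0$ and $|w_\Gamma|\le\prod_ay_a^{n_a(\Gamma)}$, then
$$
\Big\|\sum_{|\Gamma|=j}w_\Gamma Z_\Gamma\Big\|_\eta\le\Big(C_0\sum_ay_a\Big)^j,\tag{10}
$$
and the same holds for $Z_\Gamma^{\rm free}$.

To prove this, group the sum by underlying subtrees $S$, and let $e(S)$ count the links touching $S$. Given the tree and its labels, the contribution of $S$ has $L^4$ norm at most $(\sum y_a)^je^{Ce(S)}$, both before and after the root is deleted. Only subtrees that contain the root or are adjacent to it are affected by the deletion. Let $\mathcal S$ be their number.

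The limiting tree is dominated by a Poisson tree with mean $d=\bar d+1$. In that tree, the expected number of $i$-node subtrees containing the root is $d^{i-1}i^{i-1}/i!\le(ed)^i$. The other links touching such a subtree are Poisson$(id)$ in number. Hence $\mathbb E\sum_Se^{4Ce(S)}\le C_1^j$. The union of three subtrees containing the root is another one, so also $\mathbb E\mathcal S^3\le C_1^j$. Now (10) follows from
$$
\mathbb E\Big(\sum_S|f_S|\Big)^2\le(\mathbb E\mathcal S^3)^{1/2}\Big(\mathbb E\sum_S|f_S|^4\Big)^{1/2}.
$$
We fix $\theta_*=\min\{1/(2\bar d),1/(8C_0)\}$.

The same argument bounds higher moments of the deletion differences, uniformly in $\eta$. Up to any fixed depth, the tree of $\mathfrak m^\eta$ agrees with that of $\mathfrak m$ with probability tending to one as $\eta\to0$. Thus $\|\Psi\|_\eta\to\|\Psi\|_0$ for every fixed finite combination $\Psi$ of $\Phi_1$, the $Z_\Gamma$ and the $Z_\Gamma^{\rm free}$. Note that $\|Z_\Gamma-Z_\Gamma^{\rm free}\|_0=0$.

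For fixed $\eta$, the finite network is dominated by an Erdős–Rényi graph of bounded mean degree. These higher moments are then also bounded in $n$. By (F2) and local convergence, the statistics used below satisfy
$$
\limsup_n n^{-1}\mathbb V\,\Psi\le\|\Psi\|_\eta^2.\tag{11}
$$
This holds uniformly over changes of order $n^{-1/2}$ in the label probabilities and in $\sigma$.

**Designs span the statistics (3).** Let $\mathcal H$ be the Hilbert space obtained from $\|\cdot\|_0$ by identifying null differences and completing. By (10), the series
$$
Z_a=\sum_\Gamma n_a(\Gamma)\,\zeta^\Gamma Z_\Gamma
$$
converges in $\mathcal H$. It involves only the class of $a$, and it is analytic in the variables $\zeta$ of that class on $\sum|\zeta_{a'}|<2\theta_*$.

Let $\mathcal H_0$ be the closed span of the $Z_a$ over all designs. A disjoint union of designs is a design and leaves each $Z_a$ unchanged. So every finite linear combination comes from a single design.

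Take a finite tree marked with blocks. Use its vertices as labels and its adjacency as the relation, with any shifts $s$. The map $\theta\mapsto\zeta$ has identity Jacobian at zero, so the admissible $\zeta$ contain an open set. The inner product of $Z_a$ with a vector orthogonal to $\mathcal H_0$ is analytic and vanishes on this set. Therefore every Taylor coefficient of $Z_a$ lies in $\mathcal H_0$.

The only pattern that uses each label exactly once is the tree itself. The coefficient of $\prod_{a'}\zeta_{a'}$ is thus
$$
\sum_{\iota\text{ injective}}{:}\exp\Big(\sigma^{-2}\sum_{a'}s_{a'}\xi_{\iota(a')}\Big){:}\ \in\mathcal H_0 .
$$
The moment bounds above justify differentiation in $\mathcal H$ at $s=0$. This puts every sum (3), restricted to injective maps, in $\mathcal H_0$. In a forest the homomorphic image of a tree is a tree, so the unrestricted sum (3) is a finite combination of restricted ones. Hence $\Phi_1\in\mathcal H_0$.

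Choose a design and numbers $\alpha_a$ with $\|\Phi_1-\sum\alpha_aZ_a\|_0<\epsilon/4$. Define
$$
\zeta_{\eta,a}=\frac{\theta_ae^{-(1-\eta)m_a}}{1-\eta\sum_{a':k_{a'}=k_a}\theta_{a'}},\qquad Z_a^{\eta,R}=\sum_{|\Gamma|\le R}n_a(\Gamma)\,\zeta_\eta^\Gamma Z_\Gamma^{\rm free}.
$$
We have $\zeta_\eta\to\zeta$ as $\eta\to0$, and (10) bounds the tails of these sums uniformly in small $\eta$. So, for all small $\eta$ and all large $R$,
$$
\Big\|\Phi_1-\sum_a\alpha_aZ_a^{\eta,R}\Big\|_\eta<\epsilon/2.\tag{12}
$$

Fix such an $\eta$. Let $M_a$ count the nodes with label $a$, and let $M_a^R$ count those whose cluster is a tree with at most $R$ nodes. On the limiting tree, deleting the root changes $M_a-M_a^R$ by at most the size of the root's cluster, and only if that size exceeds $R$. We can therefore fix $R$ so that, in addition,
$$
\eta^{-1}\sum_a|\alpha_a|\,\|M_a-M_a^R\|_\eta<\epsilon/4.\tag{13}
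$$

**A relabelling identity.** Consider $\mathfrak m^\eta$, or any model obtained from it by changes of order $n^{-1/2}$ in the label probabilities and in $\sigma$.

Resetting the labels of a cluster to zero is a bijection from label configurations with a marked cluster of type $\Gamma$ to configurations with a marked free occurrence of $\Gamma$. Let $\Theta_\omega$ be the ratio of the joint densities after and before giving $\omega$ its proposed labels, with $\mathcal D$ held fixed. Summing over configurations gives
$$
\mathbb E\big(\#\{\text{clusters of type }\Gamma\}\mid\mathcal D\big)=\mathbb E\Big(\sum_{\omega\text{ free}}\Theta_\omega\ \Big|\ \mathcal D\Big).
$$
This is a discrete form of the identity of Nguyen and Zessin (1979). Consequently
$$
T_a=M_a^R-\sum_{|\Gamma|\le R}n_a(\Gamma)\sum_{\omega\text{ free}}\Theta_\omega\quad\text{satisfies}\quad\mathbb E(T_a\mid\mathcal D)=0.\tag{14}
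$$

We now compute $\Theta_\omega$. The wages contribute $\Lambda_\omega$, and each link of $\omega$ contributes $1/\eta$. Since $\omega$ is free, a node with proposed label $a$ has no link to any of the $M_{a'}$ nodes with a label $a'\sim a$. Thus $\Theta_\omega=\rho_\Gamma\Lambda_\omega$, where
$$
\rho_\Gamma=\big(1+O(\tfrac1n)\big)\,\eta^{1-|\Gamma|}\prod_a\Bigg[\frac{\Pr(a\mid k_a)}{\Pr(0\mid k_a)}\prod_{a'\sim a}\Big(\frac{1-c(k_a,k_{a'})/(\eta n)}{1-c(k_a,k_{a'})/n}\Big)^{M_{a'}}\Bigg]^{n_a(\Gamma)} .
$$
Here $c$ is extended symmetrically. The first factor is nonrandom and comes from unlinked related pairs inside $\omega$.

So $\rho_\Gamma$ is common to all free occurrences of $\Gamma$. It is a function of the proportions $M_{a'}/n$, with first and second derivatives bounded in $n$. At the mean proportions it converges to $\eta\zeta_\eta^\Gamma$, and its gradient converges as well.

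By (F2), $M_{a'}$ and $Z_\Gamma^{\rm free}$ are within $O_*(\sqrt n)$ of their means. These means, divided by $n$, converge. A Taylor expansion gives
$$
\rho_\Gamma Z_\Gamma^{\rm free}=\eta\zeta_\eta^\Gamma Z_\Gamma^{\rm free}+\sum_{a'}c_{\Gamma a'}M_{a'}+\text{a nonrandom term}+o_{L^2}(\sqrt n),
$$
where the constants $c_{\Gamma a'}$ depend only on $\mathfrak m^\eta$.

Insert this expansion in (14), solve for $Z_a^{\eta,R}$, and use (11)–(13). We obtain constants $g_a$, which do not depend on the $n^{-1/2}$ perturbation, such that
$$
\Phi_1=\sum_ag_aM_a+T_*+E,\qquad \mathbb E(T_*\mid\mathcal D)=0,\qquad\limsup_nn^{-1}\mathbb V\,E\le(3\epsilon/4)^2 .
$$
Both $\Phi_1$ and $T_*$ have mean zero given the blocks. Subtracting conditional means gives
$$
\Phi_1=\sum_ag_a\big[M_a-\mathbb E(M_a\mid\text{blocks})\big]+T_*+E',\qquad\|E'\|_{L^2}\le\big(\tfrac{3\epsilon}4+o(1)\big)\sqrt n.\tag{15}
$$

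**The family.** Set $g_0=0$. Define $\mathfrak m_t$ from $\mathfrak m^\eta$ by
$$
\Pr\nolimits_t(z\mid k)\propto\Pr(z\mid k)\,e^{tg_z},\qquad\sigma_t^{-2}=\sigma^{-2}-2b_0t .
$$
For small $t_0$, this is a regular family in $\mathcal N_\delta$. The score of the joint density of $\mathcal D$ and the labels is
$$
S_t=\sum_ag_a\big[M_a-\mathbb E_t(M_a\mid\text{blocks})\big]+b_0\sum_e(u_e^2-\sigma_t^2).
$$
For any fixed $K$, (15) gives $\Phi=S_t+T_*+E'$, uniformly over $|t|\le K/\sqrt n$.

As in the proof of the van Trees inequality (Gill and Levit, 1995), give $t$ the density $f_n$ proportional to $\cos^2(\pi\sqrt n\,t/(2K))$ on this interval. Its score $f_n'/f_n$ has $L^2$ norm $\pi\sqrt n/K$. Since $f_n$ vanishes at the endpoints, integration in $t$ gives
$$
\mathbb E\big(S_t+f_n'(t)/f_n(t)\mid\mathcal D\big)=0 .
$$
Also $\mathbb E(T_*\mid\mathcal D,t)=0$. Therefore
$$
\|\mathbb E(\Phi\mid\mathcal D)\|_{L^2}\le\Big(\frac{3\epsilon}4+\frac\pi K+o(1)\Big)\sqrt n .
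$$
Taking $K=4\pi/\epsilon$ proves the lemma. ∎

### A.6 Proof of Theorem 5.2

Fix $\epsilon'>0$ and take $\Phi$ from Lemma 5.3 with accuracy $\epsilon'$. Decrease $\delta$ so that, for large $n$ and throughout $\mathcal N_\delta$, the $L^2$ error in that lemma is at most $2\epsilon'$ and $n\mathbb E(\widehat\tau-\tau)^2\ge V-\epsilon'$. The second requirement can be met by Theorem 5.1.

Take the family and priors of Lemma 5.4, again with accuracy $\epsilon'$. Since $\widehat\tau$ is a function of $\mathcal D$,
$$
\limsup_n\sqrt n\,\big\|\widehat\tau-\mathbb E(\tau\mid\mathcal D)\big\|_{L^2}\le3\epsilon' .
$$
The maximum risk of any estimator is at least the Bayes risk, and
$$
n\,\mathbb E\big[\tau-\mathbb E(\tau\mid\mathcal D)\big]^2=n\,\mathbb E(\widehat\tau-\tau)^2-n\,\mathbb E\big[\widehat\tau-\mathbb E(\tau\mid\mathcal D)\big]^2\ge V-\epsilon'-9\epsilon'^2-o(1).
$$
Choosing $\epsilon'$ small proves the first statement. The uniform upper bound of Theorem 5.1 gives the second. ∎
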